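# Network Tomography via Weak Expanders: The Exact Cost of Path Length

Claude

*Autonomous unpublished manuscript*

***Abstract*—Firooz and Roy certify that ℓ₁ minimization identifies one large link delay by testing whether the routing matrix is an expander with error parameter ε ≤ 1/4. We determine how far this test can be relaxed for sparse vectors of arbitrary sign, such as changes in link delay. Suppose that sets of at most s links expand, that 1/4 ≤ ε < 1/2, and that paths have at most L hops. In the worst case over networks and link degrees, the guaranteed sparsity for fixed ε is of order 1 + s/L^γ. With θ = 1/log₂((1−ε)/ε), the exponent is γ = ⌊θ⌋ if θ is not an integer, and γ = θ − 1/2 if it is. We prove the guarantee, construct networks that match it, and determine the transition around each jump. The same law holds for linear programming decoding of expander codes.**

## I. Introduction

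An operator who can reach only the boundary of a network observes sums of link delays along probe paths. If **R** is the binary routing matrix and $\mathbf x^*$ is the vector of link parameters, a standard estimate is a solution of

$$\min\|\mathbf x\|_1\quad\text{s.t.}\quad \mathbf{Rx}=\mathbf{Rx}^*. \tag{1}$$

Firooz and Roy [1] pointed out that **R** is usually given rather than designed. Expansion then serves as a test, and its error parameter ε should be as large as possible so that more networks pass. They allowed ε ≤ 1/4 for one large entry and asked for an extension to several. Their sequel [2] considers the average error for several entries, again with ε ≤ 1/4.

Other results on this question fall into three groups. Below, s is the size up to which sets expand.

- **Signed vectors:** Berinde et al. [3] recover s/2 entries when ε < 1/6; see also [4, Ch. 13].
- **Linear programming (LP) decoding:** Feldman et al. [5] correct about $(1-3\epsilon)s/(1-2\epsilon)$ errors, and Viderman [6] extends their range to ε < 1/3. Dimakis, Smarandache and Vontobel [7] transfer such guarantees to (1). This bound vanishes at ε = 1/3.
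- **Nonnegative vectors:** Less expansion is needed if all entries are nonnegative [8], [9]. Our examples use both signs, as arises when two rounds of measurements are subtracted. The remark in Section I-A shows that they must.

These results do not say how much an expander guarantees for (1) at or beyond ε = 1/3. The answer depends on a parameter that the test ignores: the maximum number L of hops on a path. Our contributions are as follows.

- For fixed ε ∈ [1/4, 1/2), we show that the guaranteed sparsity for signed vectors has order $1+s/L^\gamma$, with γ as in Table I. The jumps accumulate at 1/2.
- We give matching bounds that are uniform across each jump. The transition occupies a window of width $L^{-1/2}$.
- Our examples are routing matrices of simple networks probed between leaves. For fixed ε > 1/3 between jumps and large L, the link degree can be constant. If s is also large enough, the routes can be unique shortest paths.

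**Table I. The exponent γ**

| ε | [1/4, 1/3) | 1/3 | (1/3, √2−1) | √2−1 | (√2−1, 0.442…) | 0.442… | … |
|---|---|---|---|---|---|---|---|
| γ | 0 | 1/2 | 1 | 3/2 | 2 | 5/2 | … |

Several ingredients have precedents. Counting collisions in order of magnitude comes from [3]. Iterating a spreading estimate appears in [10], and passing from small sets to large ones by sampling appears in [11]. Vectors that decay along a tree are used in [12], [13]. Our work lies in matching the two sides at every ε, which near a jump requires a second-order estimate and a second construction.

### A. Model and definition

A network is a simple undirected graph with n links and a collection of routes. Each route is a simple path between boundary nodes, with at most one route per pair. Rows of **R** correspond to routes and columns to links.

For a set U of columns of a binary matrix, let N(U) be the set of rows that meet U. The matrix is an *(s,d,ε)-expander* if every column has d ones and

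$$|N(U)|\ge(1-\epsilon)d|U|\qquad\text{whenever }|U|\le s. \tag{2}$$

**Definition 1.** *A network is k-identifiable if there is a constant f, which may depend on the network, with the following property. For every $\mathbf x^*\in\mathbb R^n$, every solution $\mathbf x$ of (1) satisfies $\|\mathbf x-\mathbf x^*\|_1\le f\|\mathbf x^*_{S^c}\|_1$, where S indexes the k entries of $\mathbf x^*$ largest in magnitude.*

This is the notion of [1], with (1) as the estimator. By the null space criterion [4, Ch. 4] and compactness, it is equivalent to

$$\|\mathbf w_S\|_1<\tfrac12\|\mathbf w\|_1\quad\text{for all }\mathbf w\in\ker\mathbf R\setminus\{0\},\ |S|\le k. \tag{3}$$

If (3) fails, some exactly k-sparse vector is not the unique solution of (1).

**Definition 2.** *Let κ(s,L,ε) be the largest k such that a network is k-identifiable whenever its routes have at most L hops and its routing matrix is an (s,d,ε)-expander for some d.*

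Write

$$\lambda=\frac{1-\epsilon}{\epsilon},\qquad \epsilon_x=\frac1{1+2^{1/x}}\quad(x>0).$$

Thus $\lambda^x=2$ exactly when $\epsilon=\epsilon_x$. In particular, $\epsilon_1=1/3$ and $\epsilon_2=\sqrt2-1$.

**Theorem 1.** *Let s ≥ 2, L ≥ 8 and 1/4 ≤ ε < 1/2. Let j ≥ 1 be the integer with $\epsilon_{j-1/2}\le\epsilon<\epsilon_{j+1/2}$, and put*

$$\zeta=\epsilon-\epsilon_j,\qquad \varphi=\sqrt{\zeta^2+1/L}-\zeta.$$

*There are positive constants $c_j,C_j$, depending only on j, such that*

$$c_j\Big(1+\frac{s\varphi}{L^{j-1}}\Big)\le\kappa(s,L,\epsilon)\le C_j\Big(1+\frac{s\varphi}{L^{j-1}}\Big). \tag{4}$$

For fixed ε, the quantity φ has order 1, $L^{-1/2}$ or $L^{-1}$ according as ζ is negative, zero or positive. This gives Table I.

The following facts are used in both halves of the proof. Put $\psi=\sqrt{\zeta^2+1/L}+\zeta$. Then

$$0<\varphi,\psi<1,\qquad\varphi\psi=1/L,\qquad\lambda^j-2=g(\varphi-\psi), \tag{5}$$

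where $g\in[g_0,g_1]$ for positive constants $g_0,g_1$ depending only on j. The last identity follows from $\psi-\varphi=2\zeta$ and the mean value theorem. Also, $1-2\epsilon$ and $\lambda-1$ are bounded below by positive constants depending only on j.

*Remark.* Signs are essential to the upper bound in (4). Suppose that $\mathbf x^*\ge0$ is k-sparse and 2k ≤ s. Since all column sums are equal, every solution **x** of (1) is nonnegative. If $\mathbf x-\mathbf x^*\ne0$, its positive and negative supports have the same neighborhood, and the negative support has size at most k. The smaller support, together with equally many columns of the other, then violates (2). Hence $\mathbf x=\mathbf x^*$ for every ε < 1/2.

Section II proves the lower bound in (4). Section III constructs the networks that give the upper bound. Section IV concludes.

## II. Expansion, Path Length and Identifiability

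In this section **R** is any binary (s,d,ε)-expander with s ≥ 2, 1/4 ≤ ε < 1/2 and at most L ones per row.

### A. Spreading of Null Vectors

Let **w** be a null vector with $\|\mathbf w\|_1=1$. Order the columns so that $u_l=|w_l|$ is nonincreasing, and let $F(t)=\sum_{l\le t}u_l$. The *leader* of a row is its first column. We use only one property of **w**: in every row, the value of u at the leader is at most the sum of the other values. Call this the *row inequality*.

Fix $1\le r\le\min(s,n)$. Among the rows that contain column l but have a different leader, let $d\alpha_l$ have their leader in $[r]=\{1,\dots,r\}$, and let $d\beta_l$ have it outside [r]. Then $\beta_l=0$ for l ≤ r, and

$$\sum_{l\le t}(\alpha_l+\beta_l)=t-|N([t])|/d.$$

Define

$$\sigma=\epsilon r-\sum_{l\le r}\alpha_l\in[0,\epsilon r],\qquad P=\sum_{l>r}\alpha_lu_l,\qquad Z=\sum_{l>r}\beta_lu_l.$$

Expansion and the bound on row weights give, respectively,

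$$\sum_{r<l\le t}(\alpha_l+\beta_l)\le\sigma+\epsilon(t-r)\quad(r<t\le s),\qquad\sum_{l>r}\alpha_l\le r(L-1). \tag{6}$$

Summing the row inequality over N([r]) gives $P\ge\sum_{l\le r}(1-2\alpha_l)u_l$. The partial sums of $\epsilon-\alpha_l$ on [r] are nonnegative and end at σ. Summation by parts therefore gives $\sum_{l\le r}(\epsilon-\alpha_l)u_l\ge\sigma u_r$, and so

$$P\ge(1-2\epsilon)F(r)+2\sigma u_r. \tag{7}$$

In particular n > s, since otherwise r = n would contradict (7). Summing the row inequality over the remaining rows gives

$$2Z\ge1-F(r)-P. \tag{8}$$

We also use summation by parts in the following form:

$$\sum_{r<l\le t}v_l\le\sigma\ \text{ for all }t\quad\Longrightarrow\quad\sum_{l>r}v_lu_l\le\sigma u_r. \tag{9}$$

The first lemma says that taking 4L times as many coordinates multiplies the mass by at least λ.

**Lemma 2.** *If 4Lr ≤ s, then $\lambda F(r)\le F(4Lr)$.*

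*Proof:* Set $v_l=\alpha_l-\epsilon$ for $r<l\le4Lr$, and $v_l=\alpha_l$ for larger l. Partial sums ending at t ≤ 4Lr are at most σ by the first part of (6). Later ones are at most $r(L-1)-\epsilon(4Lr-r)\le0$. By (9),

$$P\le\sigma u_r+\epsilon\big(F(4Lr)-F(r)\big).$$

Comparison with (7) gives $(1-\epsilon)F(r)\le\epsilon F(4Lr)$. ∎

One further factor close to λ is available even when 4Lr exceeds s. The two correction terms in the next lemma determine the behavior at a jump.

**Lemma 3.** *If 1 ≤ r ≤ s/4, then*

$$F(r)\le\frac1\lambda+\frac{2r}s-\frac{1-2\epsilon}{32}\min\Big\{1,\frac s{Lr}\Big\}. \tag{10}$$

*Proof:* Put $p=\frac1{16}\min\{1,s/(Lr)\}$ and $\delta=\epsilon r/(s-r)$. We claim that, for all r < t ≤ n,

$$\sum_{r<l\le t}(\alpha_l+p\beta_l)\le\sigma+(\epsilon+\delta)(t-r). \tag{11}$$

For t ≤ s this follows from (6). For t > 8Lr, the left side is at most $r(L-1)+p(t-r)\le(t-r)/4$, which suffices.

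Suppose that s < t ≤ 8Lr. Let U consist of [r] and a uniformly random (s−r)-subset of $\{r+1,\dots,t\}$. A given column of that range is chosen with probability $\pi=(s-r)/(t-r)$. A given pair is chosen with probability $\pi\pi'$, where

$$\pi'=\frac{s-r-1}{t-r-1}\ge\frac{s/2}{8Lr}\ge p.$$

The deficiency $d|U|-|N(U)|$ is at least the number of pairs consisting of a row and a non-leading column in it such that both the column and the leader belong to U. Taking expectations in (2) gives

$$\sum_{l\le r}\alpha_l+\pi\sum_{r<l\le t}(\alpha_l+\pi'\beta_l)\le\epsilon s.$$

The second sum is thus at most $(\epsilon+\sigma/(s-r))(t-r)$, which proves (11).

Write F = F(r). By (9) and (11),

$$P+pZ\le\sigma u_r+\epsilon(1-F)+\delta.$$

Substitute (8) and then (7). The terms in $\sigma u_r$ can be dropped because $2-p\ge1$. This leaves

$$(1-p/2)(1-2\epsilon)F+(p/2)(1-F)\le\epsilon(1-F)+\delta,$$

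which rearranges to

$$(1-p)(1-\epsilon)(F-1/\lambda)\le\delta-p(1-2\epsilon)/2.$$

Since $15/32\le(1-p)(1-\epsilon)\le1$ and $\delta\le2r/(3s)$, we obtain (10). ∎

### B. Guaranteed Sparsity

*Proof of the lower bound in Theorem 1:* Two columns share at most 2εd rows. As in [1, Thm. 1], this gives $u_1\le2\epsilon(1-u_1)$, so κ ≥ 1. It remains to show that F(k) < 1/2 whenever

$$1\le k\le cs\varphi/L^{j-1},$$

where c > 0 is small enough in terms of j. Choose $b>0$ depending only on j with $b\le(1-2\epsilon)/32$, and put $\psi_0=b/g_1$.

*Case 1: $\psi\ge\psi_0$.* Let $r=k(4L)^j$. By (5), $r\le c4^js/\psi_0$, which is at most s/4 for small c. Apply Lemma 2 j times and then Lemma 3:

$$F(k)\le\lambda^{-j-1}+2r/s.$$

Since $\lambda^{j+1/2}>2$, the first term is less than $1/(2\sqrt\lambda)$. It is therefore below 1/2 by a margin depending only on j, and a small c suffices.

*Case 2: $\psi<\psi_0$.* Let $r=k(4L)^{j-1}$ and $\tau=c4^{j-1}$. Then $r/s\le\tau\varphi$ and $s/(Lr)\ge\psi/\tau$. Take c so small that $\tau<\min\{1/4,\,g_0/12,\,b/g_1\}$. As $1<\lambda\le3$, Lemma 3 and (5) give

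$$F(r)\le\frac1\lambda+2\tau\varphi-b\min\{1,\psi/\tau\}<\frac1\lambda+\frac{g(\varphi-\psi)}{2\lambda}=\frac{\lambda^{j-1}}2.$$

Applying Lemma 2 j−1 times yields F(k) < 1/2. ∎

## III. Worst-Case Networks

We first show that it is enough to construct matrices, and then give two constructions. We use the following published facts. A random t-lift of a graph replaces each vertex by t copies and each edge by an independent uniform perfect matching.

- **(F1)** For even D ≥ 4 and every sufficiently large ν, there is a simple D-regular graph on ν vertices whose eigenvalues, other than the largest, have absolute value at most $3\sqrt D$ [14, Thm. 1.1].
- **(F2)** For a fixed connected D-regular graph with D ≥ 3, the new eigenvalues of a random t-lift have absolute value at most $3\sqrt D$, with probability tending to one [14, Thm. 1.5].
- **(F3)** The numbers of cycles of fixed lengths in a random t-lift of a fixed connected graph converge to independent Poisson variables [15, Sec. 5]. Thus the girth exceeds any fixed bound with probability bounded away from zero as t → ∞.

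If a D-regular graph on ν vertices has second largest eigenvalue at most $3\sqrt D$, the Rayleigh quotient bounds the number of edges inside a set U by

$$e(U)\le\Big(\frac{D|U|}{2\nu}+\frac32\sqrt D\Big)|U|. \tag{12}$$

### A. From Matrices to Networks

**Lemma 4.** *Let **A** be an (s,d,ε)-expander with ε ≥ 1/4, with d ≥ 100 even, and with row weights between 1 and ℓ. There is a network with the following properties.*

1. *Its boundary nodes are its leaves, and its routes have at most 3ℓ+2 hops.*
2. *Its routing matrix is an (s,d,ε)-expander.*
3. *Every null vector of **A**, extended by zeros, is a null vector of its routing matrix.*
4. *If the bipartite graph of **A** has girth greater than 2(3ℓ+2), every route is the unique shortest path between its ends.*

*Proof:* Create a *core link* $x_iy_i$ for each column i. For each row ρ, with columns $i_1,\dots,i_p$, create new nodes $z_{\rho,0},\dots,z_{\rho,p}$ and the *main route*

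$$z_{\rho,0},\ x_{i_1},\ y_{i_1},\ z_{\rho,1},\ x_{i_2},\ \dots,\ y_{i_p},\ z_{\rho,p}.$$

Call its non-core links *connectors*. For each connector, add d−1 routes consisting of that link alone. The number of route ends at any node is now d(d−1), 2(d−1) or d. All three are even, so we can pair the ends at each node.

By (F1), fix a d-regular graph H on at least 10s vertices that satisfies (12). For each pair of ends, attach to their node one new leaf for every vertex of H. Choose an edge of H, and extend the two routes to its two leaves, one each. For every other edge of H, add the two-hop route between its leaves.

Every link now lies on d routes. Routes have at most 3ℓ+2 hops. A leaf is the end of at most one extended route, and the two ends of an extended route hang from different nodes. Hence distinct routes have distinct pairs of ends. Only main routes use core links, which proves property 3.

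To check expansion, take a set of at most s links and count three disjoint families of routes.

- Its core links meet at least (1−ε)d main routes per link.
- Its connectors meet d−1 private routes each.
- By (12), its leaf links meet at least $d-1-d/20-\frac32\sqrt d\ge3d/4$ two-hop routes per link.

This proves property 2.

Finally, a cycle in the network uses no leaf. Map it to a closed walk in the bipartite graph of **A**, of no greater length, by sending $x_i,y_i$ to i and $z_{\rho,q}$ to ρ. Suppose that the image is a tree, and take a row ρ in it. Whenever the walk leaves ρ through a column, it must next return through that column. Its passages through ρ therefore form a closed walk on the path $i_1,\dots,i_p$. Such a walk repeats an edge, so the cycle repeats a node $z_{\rho,q}$, a contradiction.

The girth of the network is thus at least that of the bipartite graph. Two distinct paths of at most 3ℓ+2 hops with the same ends would contain a cycle of length at most 2(3ℓ+2). This proves property 4. ∎

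Repeating every row 100 times meets the condition on d and preserves ε, the row weights and the null space. From now on, $\ell=\lfloor(L-2)/3\rfloor$, so $\ell\ge\max\{2,L/5\}$.

As a first example, take the vertices of $K_{s,s}$ as columns and its edges as rows. A set U of at most s vertices spans at most $s|U|/4$ edges, so this matrix is an (s,s,1/4)-expander. The vector equal to 1 on one side and −1 on the other is a null vector. Lemma 4 gives

$$\kappa(s,L,\epsilon)<s. \tag{13}$$

### B. Layered Networks

A *tower* has positive integer parameters $d,a,h,j,n_0$, with 2a < d and $n_0(d-2a)\ge a$. Its column layers $X_0,\dots,X_j$ and row layers $Y_0,\dots,Y_{j-1}$ are built as follows.

- $X_0$ has $n_0$ columns. Each receives d−2a new rows, and these rows form $Y_0$.
- For 1 ≤ i ≤ j, order $Y_{i-1}$ cyclically and set $X_i=Y_{i-1}\times[h]$. Column (y,t) lies in the a consecutive rows starting at y. If i < j, each column of $X_i$ also receives d−a new rows, and these form $Y_i$.
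- Take a disjoint mirror copy of all these layers. Join each column of $X_0$ to its mirror image by 2a rows of weight two.

Write $n_i=|X_i|$, and let $\bar X_i$ denote $X_i$ together with its mirror image. Then

$$n_i=n_0(d-2a)(d-a)^{i-1}h^i\qquad(i\ge1).$$

Every column has degree d, except that the columns of $\bar X_j$ still need d−a rows each.

A row of $Y_i$ contains one column of $X_i$ and ah columns of $X_{i+1}$. Let **w** equal $(-ah)^{-i}$ on $X_i$, with opposite values on the mirror copy. Then **w** is a null vector. With $\Lambda=(d-a)/a$, the ℓ₁ masses of the layers $\bar X_i$, in units of $2n_0$, are

$$1,\quad\Lambda-1,\quad(\Lambda-1)\Lambda,\quad\dots,\quad(\Lambda-1)\Lambda^{j-1}. \tag{14}$$

Their sum is $\Lambda^j$.

Assign each row of $Y_i$ to its column in $X_i$, do the same in the mirror copy, and split the joining rows equally between their two columns. Every column outside $\bar X_j$ is assigned d−a rows. Thus any set U meets at least

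$$(d-a)\,|U\setminus\bar X_j| \tag{15}$$

rows of the tower.

**Theorem 5.** *Let j ≥ 1 be any integer and let $\epsilon_j<\epsilon<1/2$. There are d, C and $L_0$, depending only on j and ε, with the following property. For all s ≥ 2 and $L\ge L_0$, some network with routes of at most L hops has an (s,d,ε)-expander as its routing matrix and is not k-identifiable for some $k\le C(1+s/L^j)$.*

*If s is sufficiently large in terms of j, ε and L, all routes can be taken to be unique shortest paths.*

*Proof:* Choose even a and d with $\epsilon_j<a/d<\epsilon$, and put $\eta=\epsilon-a/d$. Scale a and d so that $d\ge\max\{100,4/\eta^2\}$. Let $h=\lfloor(\ell-1)/a\rfloor$, which has order L for $L\ge L_0$. Choose $n_0=O(1+s/L^j)$ so that $n_0\ge a$, $n_j\ge s/\eta$, and (F1) applies with D = d−a and $\nu=n_j$.

Let Γ be the bipartite double cover of the graph in (F1), with sides $X_j$ and its mirror image. It is connected, and its second largest eigenvalue is at most $3\sqrt D$. Add one row for each edge of Γ. All columns now have degree d, and **w** remains a null vector. For |U| ≤ s, (12) and (15) give

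$$|N(U)|\ge(d-a)|U|-e(U\cap\bar X_j)\ge(d-a-\eta d)|U|=(1-\epsilon)d|U|. \tag{16}$$

The $2n_0$ columns of $\bar X_0$ carry a fraction $\Lambda^{-j}>1/2$ of the mass. Hence (3) fails, and Lemma 4 proves the first statement.

For the second statement, build the same matrix with $n_0$ a large constant, omitting the requirement $n_j\ge s/\eta$. Take a random t-lift of its bipartite graph, where $t=\lceil s/(\eta n_j)\rceil$. This induces a uniform random t-lift of Γ. For large s, (F2) and (F3) provide a lift whose girth exceeds 2L and in which the lift of Γ satisfies (12).

Degrees and the assignment behind (15) lift, so (16) still holds. Copying **w** to every fiber gives a null vector with more than half its mass on $2n_0t=O(s/L^j)$ columns. Apply Lemma 4, including property 4. ∎

Every ε < 1/2 certifies 1-identifiability, by Section II-B. Without a bound on path length, this already fails for two links.

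**Corollary 6.** *For every 1/3 < ε < 1/2 there is a d such that, for every s ≥ 2, some network whose routing matrix is an (s,d,ε)-expander is not 2-identifiable.*

*Proof:* Use the first construction in the preceding proof with d = 3a, $j=n_0=1$ and h sufficiently large. Then Λ = 2, so two columns carry half the mass. ∎

### C. Networks Near a Jump

Closing a tower costs some expansion, which forces a/d < ε. At $\epsilon=\epsilon_j$, the first layer therefore carries slightly less than half the mass. We make up the difference with a side layer that uses only half as many earlier rows per column.

*Proof of the upper bound in Theorem 1:* We choose positive constants τ, Q, M and $\varphi_0$, in that order. These and all implied constants depend only on j.

If $\varphi\ge\varphi_0$, we need only $\kappa=O(1+s/L^{j-1})$. For j = 1 or bounded L, this is (13). Otherwise it is Theorem 5, with height j−1 and error parameter $\epsilon_{j-1/2}\le\epsilon$. So assume that $\varphi<\varphi_0$.

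*Parameters.* Put

$$d=\ell,\qquad\eta=\tau(\varphi+\psi),\qquad q=\lceil QL\varphi\rceil,$$

where τ ≤ 1/80 and Q ≥ 1. Since $L\varphi=1/\psi>1$,

$$q/d\le5(Q+1)\varphi,\qquad1/q\le\psi. \tag{17}$$

For small $\varphi_0$ we have $q\le(1-2\epsilon)d/2$ and $2/d\le10\varphi\psi\le\eta$. In particular d ≥ 80, and there is an even integer a with

$$\epsilon-2\eta\le a/d\le\epsilon-\eta.$$

Note that a/d ≥ 1/5. Take the tower with h = 1 and with the least $n_0\ge1/(1-2\epsilon)$ for which $n_j\ge Msq$. Since $n_i\ge(1-2\epsilon)d\,n_{i-1}$ for every i ≥ 1,

$$n_0=O(1+sq/L^j)=O(1+s\varphi/L^{j-1}). \tag{18}$$

*The matrix.* We temporarily give rows nonnegative rational multiplicities, and count degrees and neighborhoods with multiplicity. Clearing denominators then gives a binary matrix with the same ε, row weights and null space.

Add a set W of $n_{j-1}$ columns and its mirror image, and let $\bar W$ be their union. Complete the matrix in three steps, treating the two halves symmetrically.

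1. If j ≥ 2, index W by $Y_{j-2}$ and put column y in the a/2 consecutive rows starting at y. If j = 1, join each column of W to its mirror image by a/2 rows of weight two.
2. For each x ∈ W and each q-subset T of $X_j$, add the row $\{x\}\cup T$ with multiplicity $(d-a/2)/\binom{n_j}q$. Each column of $X_j$ gains degree
$$a'=\frac{n_{j-1}(d-a/2)q}{n_j}\le\frac q{1-2\epsilon}\le\frac d2.$$
3. Join every column of $X_j$ to every column of its mirror image by a row of weight two and multiplicity $(d-a-a')/n_j$.

Every column now has degree d. Row weights are at most $\max\{1+3a/2,\,q+1\}\le\ell$.

*Expansion.* Call the rows from steps 2 and 3 *new*. A column of $\bar W$ lies in d−a/2 new rows, and a column of $\bar X_j$ lies in d−a. The number of new rows shared by two distinct columns is

- zero if both are in $\bar W$;
- at most $dq/n_j$ if one is in $\bar W$ and the other is in $\bar X_j$;
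- at most $n_{j-1}dq^2/n_j^2\le q^2/((1-2\epsilon)n_j)$ if both are in the same half of $\bar X_j$;
- at most $d/n_j$ if they are in opposite halves of $\bar X_j$.

Let |U| ≤ s, and suppose that U has x columns in $\bar W$ and y in $\bar X_j$. Subtract all pairwise overlaps, and use y ≤ s and $n_j\ge Msq$. The number of new rows that U meets is at least

$$\Big(d-\frac a2-\frac dM\Big)x+\Big(d-a-\frac dM\Big[\frac q{(1-2\epsilon)d}+\frac1q\Big]\Big)y.$$

By (17), the square bracket is at most Mη once M is large enough in terms of τ and Q. If also M ≥ 8, both coefficients are at least (1−ε)d. Applying (15) to $U\setminus\bar W$ supplies d−a tower rows for each remaining column of U. Thus (2) holds.

*The null vector.* Put $\xi=q/a\ge Q\varphi$. Define **w** by

$$w=\begin{cases}(1+\xi/2)(-a)^{-i}&\text{on }X_i,\ i\le j-2,\\(-a)^{-i}&\text{on }X_i,\ i\in\{j-1,j\},\\\xi(-a)^{-(j-1)}&\text{on }W,\end{cases}$$

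with opposite values on the mirror copy. A row from step 2 sums to $(-a)^{-j}(q-a\xi)=0$. For j ≥ 2, a row of $Y_{j-2}$ sums to

$$(-a)^{-(j-2)}\big[(1+\xi/2)-1-\xi/2\big]=0.$$

All other rows sum to zero as in the tower or by mirror symmetry.

Take $S=\bar X_0$ if j ≥ 2, and $S=\bar X_0\cup\bar W$ if j = 1. Measure mass in units of $2n_0$. For j ≥ 2, (14) shows that S has mass 1+ξ/2 and that the total mass is $\Lambda^j+\xi\Lambda^{j-2}(\Lambda-1/2)$. For j = 1, these masses are 1+ξ and Λ+ξ. In both cases,

$$\frac{2\|\mathbf w_S\|_1-\|\mathbf w\|_1}{2n_0}=2-\Lambda^j+\xi G(\Lambda), \tag{19}$$

where G = 1 for j = 1, and $G(\Lambda)=1-\Lambda^{j-2}(\Lambda-1/2)$ otherwise.

We have $\Lambda^j\le\lambda^j+O(\eta)$. By (5), choosing τ small ensures that

$$\Lambda^j-2\le g(\varphi-\psi)+O\big(\tau(\varphi+\psi)\big)\le(g_1+1)\varphi.$$

For j ≥ 2, the function G is continuous and decreasing on $[1,\infty)$, and

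$$G(2^{1/j})=(1-2^{-1/j})^2>0.$$

Hence $G(\Lambda)\ge G_0:=\frac12(1-2^{-1/j})^2$ when $\varphi_0$ is small. This also holds for j = 1. If $Q>(g_1+1)/G_0$, then (19) is positive.

Thus (3) fails with $|S|\le4n_0$. Lemma 4 and (18) complete the proof. ∎

The same arguments apply to codes.

**Corollary 7.** *Consider all binary parity-check matrices that are (s,d,ε)-expanders for some d and have check degrees at most L. Under the hypotheses of Theorem 1, the largest number of bit flips that LP decoding always corrects on all of them satisfies (4).*

*Proof:* The fundamental cone consists of the nonnegative vectors for which, in every row, each entry is at most the sum of the others. LP decoding corrects every pattern of at most k flips exactly when each nonzero vector of this cone has less than half its mass on any k coordinates [7, Lemmas 7 and 8 and the following remark]. Section II used only the row inequality, so it applies to the whole cone. Conversely, the entrywise absolute values of the null vectors in Section III lie in the cone. ∎

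## IV. Conclusion

For 1/4 ≤ ε < 1/2, we determined the order of the signed sparsity that an expander test certifies for ℓ₁ minimization. For fixed ε < 1/3, path length does not affect this order. Each crossing of a value $\epsilon_j=1/(1+2^{1/j})$ costs one factor of the hop count, and the value $\epsilon_j$ itself costs the square root of that factor.

We have not optimized the constants, so the largest admissible ε for s = 2k is not determined here. The examples of Section III-C use large link degrees, and their routes need not be shortest paths. It remains open whether either restriction improves the guarantee at a jump.
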